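# A sample-path proof of convergence for distributed sample quantile inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Vasconcelos (2022) showed that $n$ agents communicating over noisy links can learn a sample quantile of their data almost surely, and hence select the top-$k$ data. We give a short proof of this theorem. A change of variables removes the noise from the network average, and one elementary inequality for real sequences, used twice, does the rest. The proof uses no conditional expectations, supermartingales or convexity. It covers every pair of step-size sequences satisfying the original conditions, as well as pairs with $\sum_t\alpha^2(t)/\beta(t)=\infty$.

## 1. Introduction

Sensor selection and client selection in distributed learning both require finding the $k$ largest of $n$ scores. When each score is held by a different node of a network, it is enough for the nodes to learn a suitable sample quantile and compare their own scores with it. Lee et al. (2018) introduced a two-time-scale algorithm that does this over noisy links, and stated that it converges in mean square. Zhang and Vasconcelos (2022) reported a gap in that analysis and obtained an almost sure convergence theorem instead. This note simplifies the proof of their theorem.

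Two-time-scale methods for convex optimization have been studied by Srivastava and Nedić (2011), Doan et al. (2018), Yi and Li (2021) and Reisizadeh et al. (2025), among others. The shortest route we know to the quantile theorem is the standard one in this literature, presented for instance by Doan et al. (2018). It bounds the conditional second moments of the disagreement and of the error of the average, and links them through the subgradient inequality. It then shows that the resulting cross term is summable, applies the theorem of Robbins and Siegmund (1971), and identifies the limit along a subsequence.

Our proof rests on a simpler fact. Whenever all estimates lie on one side of the quantile, the drift of their average points toward it and is bounded away from zero, however much the estimates disagree. So there is no cross term to sum, and the disagreement only has to tend to zero. After the change of variables, this follows from the triangle inequality.

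The tools are classical. Proving that the noise series converges and then arguing on a fixed sample path goes back to Blum (1954). Adding the tail of that series to the iterate is a standard perturbation device (see Kushner and Yin, 2003). The inequality in Lemma 2 is a simple case of those used by Dvoretzky (1956) and Derman and Sacks (1959). The split into disagreement and average is the one used by Zhang and Vasconcelos. Yu et al. (2021) also use it in a sample-path analysis of median consensus with noisy observations. Our contribution is to combine these tools into a short proof for noisy links.

## 2. Problem setup

Agent $i\in[n]=\{1,\dots,n\}$ holds a number $z_i\in\mathbb R$, and ties are allowed. With $\mathbb I$ denoting an indicator, the empirical distribution function and the sample $p$-quantile are

$$
\widehat F(\xi)=\frac1n\sum_{i=1}^n\mathbb I(z_i\le\xi),\qquad \theta_p=\inf\{\xi:\widehat F(\xi)\ge p\}.
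$$

We take $p\in\mathcal P=(0,1)\setminus\{\frac1n,\dots,\frac{n-1}n\}$, so that

$$
\delta=\min_{0\le j\le n}\Big|\frac jn-p\Big|>0 .
$$

For $\frac{n-k}{n}<p<\frac{n-k+1}{n}$, the quantile $\theta_p$ is the $k$-th largest datum.

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\bar y$ for the average of the entries of $y\in\mathbb R^n$. Given a vector of estimates $w$, let $g_i=\mathbb I(w_i\ge z_i)-p$. Then $|g_i|\le1$. Also $|\bar g|\ge\delta$, because $\bar g$ has the form $j/n-p$. Finally,

$$
\widehat F(\min_i w_i)-p\;\le\;\bar g\;\le\;\widehat F(\max_i w_i)-p .
$$

Since $\widehat F\ge p$ to the right of $\theta_p$ and $\widehat F<p$ to its left, we obtain

$$
\bar g\ge\delta\ \text{ if all } w_i>\theta_p,\qquad\quad \bar g\le-\delta\ \text{ if all } w_i<\theta_p. \tag{1}
$$

The proof uses no other property of the quantile.

## 3. Distributed algorithm and main result

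The agents are the nodes of a fixed, connected, undirected graph $\mathcal G$, and $\mathcal N_i$ is the set of neighbors of $i$. The Laplacian $L$ of $\mathcal G$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. A message sent from $j$ to $i$ at time $t$ is corrupted by additive noise $v_{ji}(t)$.

**Assumption 1.** On each link, the variables $v_{ji}(t)$, $t\ge0$, are independent and have mean zero and uniformly bounded variances.

This includes the i.i.d. noise of Zhang and Vasconcelos (2022). Different links may be dependent.

Fix positive deterministic step sizes $\alpha(t)$ and $\beta(t)$. Starting from $w_i(0)=z_i$, agent $i$ repeats two steps.

1. **Message:** $\;m_i(t)=w_i(t)-\alpha(t)g_i(t)$, where $g_i(t)=\mathbb I(w_i(t)\ge z_i)-p$.
2. **Update:** $\;w_i(t+1)=m_i(t)-\beta(t)\sum_{j\in\mathcal N_i}\big(m_i(t)-m_j(t)-v_{ji}(t)\big)$.

**Theorem 1.** *Let $p\in\mathcal P$ and let Assumption 1 hold. Suppose that*

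$$
\alpha(t)\to0,\qquad \sum_t\alpha(t)=\sum_t\beta(t)=\infty,\qquad \sum_t\beta^2(t)<\infty, \tag{2}
$$

*and that*

$$
\text{either}\quad\sum_t\frac{\alpha^2(t)}{\beta(t)}<\infty\quad\text{or}\quad\frac{\alpha(t)}{\beta(t)}\to0. \tag{3}
$$

*Then $w_i(t)\to\theta_p$ almost surely for every $i\in[n]$.*

Theorem 1 of Zhang and Vasconcelos (2022) asserts this convergence for some pair of step sizes such that $\sum\alpha$ and $\sum\beta$ diverge while $\sum\alpha^2$, $\sum\beta^2$ and $\sum\alpha^2/\beta$ converge. Every such pair satisfies (2) and (3), and $\alpha(t)=(t+1)^{-1}$, $\beta(t)=(t+1)^{-2/3}$ is an example. Theorem 1 also covers all the power laws

$$
\alpha(t)=\frac{\alpha_0}{(t+1)^{\tau_1}},\qquad\beta(t)=\frac{\beta_0}{(t+1)^{\tau_2}},\qquad \alpha_0,\beta_0>0,\quad \tfrac12<\tau_2<\tau_1\le1. \tag{4}
$$

The original analysis additionally requires $2\tau_1-\tau_2>1$ and restricts $\alpha_0$ and $\beta_0$.

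## 4. Almost sure convergence analysis

With $v_i(t)=\sum_{j\in\mathcal N_i}v_{ji}(t)$, the algorithm reads

$$
w(t+1)=\big(I-\beta(t)L\big)\big(w(t)-\alpha(t)g(t)\big)+\beta(t)v(t). \tag{5}
$$

We use (3) only in the following form: for every $\eta>0$,

$$
\alpha(t)\le\eta\beta(t)+b(t)\quad\text{for some summable sequence } b(t)\ge0. \tag{6}
$$

Indeed, $b=\max\{\alpha-\eta\beta,0\}$ is at most $\alpha^2/(\eta\beta)$, and it is eventually zero if $\alpha/\beta\to0$.

**Proof of Theorem 1.** By Kolmogorov's theorem (Lemma 1), applied to each link, the series $\sum_t\beta(t)v(t)$ converges almost surely. Fix a sample path on which it converges. The rest of the proof is deterministic. Put

$$
r(t)=\sum_{s\ge t}\beta(s)v(s),\qquad x(t)=w(t)+r(t)-\theta_p\mathbf 1 .
$$

Since $r(t)\to0$, it suffices to show that $x(t)\to0$. Using $\beta(t)v(t)+r(t+1)=r(t)$ and $L\mathbf 1=0$ in (5), we get

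$$
x(t+1)=\big(I-\beta(t)L\big)\big(x(t)-\alpha(t)g(t)\big)+\beta(t)Lr(t). \tag{7}
$$

We show that $d(t)=\|x(t)-\bar x(t)\mathbf 1\|\to0$, and then that $\bar x(t)\to0$. If $n=1$, then $d=0$ and Part 1 is not needed.

**Part 1:** For large $t$ we have $\lambda_n\beta(t)\le1$, so $I-\beta(t)L$ has norm $1-\lambda_2\beta(t)$ on its invariant subspace $\mathbf 1^\perp$. Projecting (7) onto this subspace gives

$$
d(t+1)\le\big(1-\lambda_2\beta(t)\big)d(t)+\beta(t)\|Lr(t)\|+\sqrt n\,\alpha(t). \tag{8}
$$

Fix $\varepsilon>0$ and use (6) with $\eta=\lambda_2\varepsilon/(2\sqrt n)$. For large $t$ we also have $\|Lr(t)\|\le\lambda_2\varepsilon/2$, and therefore

$$
\begin{aligned}
d(t+1)&\le\big(1-\lambda_2\beta(t)\big)d(t)+\lambda_2\beta(t)\,\varepsilon+\sqrt n\,b(t)\\
&\le\max\big\{2\varepsilon,\ d(t)-\varepsilon\lambda_2\beta(t)\big\}+\sqrt n\,b(t).
\end{aligned}
$$

The two entries of the maximum cover the cases $d(t)\le2\varepsilon$ and $d(t)>2\varepsilon$. Lemma 2 gives $\limsup d(t)\le2\varepsilon$. As $\varepsilon$ is arbitrary, $d(t)\to0$.

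**Part 2:** Because $\mathbf 1^TL=0$, the average of (7) has no additive noise:

$$
\bar x(t+1)=\bar x(t)-\alpha(t)\bar g(t).
$$

Fix $\varepsilon>0$. For large $t$ we have $\alpha(t)\le\varepsilon$ and $d(t)+\|r(t)\|\le\varepsilon$. At such a time, $\bar x$ moves by at most $\varepsilon$, and every $w_i(t)-\theta_p$ is within $\varepsilon$ of $\bar x(t)$.

If $|\bar x(t)|\le\varepsilon$, it follows that $|\bar x(t+1)|\le2\varepsilon$. If $|\bar x(t)|>\varepsilon$, then every $w_i(t)-\theta_p$ has the sign of $\bar x(t)$. In that case, by (1), $\bar x$ moves toward zero by at least $\delta\alpha(t)$, and the step is too short to cross zero. Hence

$$
|\bar x(t+1)|\le\max\big\{2\varepsilon,\ |\bar x(t)|-\delta\alpha(t)\big\}. \tag{9}
$$

Lemma 2 gives $\limsup|\bar x(t)|\le2\varepsilon$. As $\varepsilon$ is arbitrary, $\bar x(t)\to0$. $\blacksquare$

## 5. Further results

Nothing in this section is needed for Theorem 1.

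**The estimate that is avoided.** The central step in the proof of Zhang and Vasconcelos (2022) is the bound

$$
\sum_t\alpha(t)\,\|w(t)-\bar w(t)\mathbf 1\|<\infty\quad\text{a.s.} \tag{10}
$$

Its derivation in the arXiv version needs a repair. Equation (45) there asserts that $\sum_t\alpha(t+1)S(t)<\infty$, where

$$
S(t)=\sum_{l=0}^t\beta(l)\prod_{s=l+1}^t\big(1-\lambda_2\beta(s)\big)=\frac1{\lambda_2}\Big(1-\prod_{s=0}^t\big(1-\lambda_2\beta(s)\big)\Big).
$$

Since $S(t)\to1/\lambda_2$, that series diverges. When $\sum\alpha^2/\beta<\infty$, one can still deduce (10) from the first part of their proof and the inequality $2\alpha y\le\alpha^2/\beta+\beta y^2$, as in Doan et al. (2018).

Our proof does not contain (10) in another form, because it also works where (10) is false. Take (4) with $2\tau_1-\tau_2\le1$, and suppose that $z_i\ne\theta_p$ for some $i$. Multiplying row $i$ of (5) by $\alpha/\beta$ gives

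$$
\alpha\,(Lw)_i+\frac{\alpha^2}{\beta}\,g_i=\frac\alpha\beta\big(w_i(t)-w_i(t+1)\big)+\alpha^2(Lg)_i+\alpha v_i ,
$$

where the omitted time arguments are $t$. Almost surely, each term on the right has a convergent sum over $t$. For the first this follows from Theorem 1 and Abel's test, for the second from $\sum\alpha^2<\infty$, and for the third from Lemma 1. On the left, $g_i(t)$ is eventually a nonzero constant and $\sum\alpha^2/\beta=\infty$. Thus $\sum\alpha|(Lw)_i|=\infty$. Since $|(Lw)_i|\le\lambda_n\|w-\bar w\mathbf 1\|$, the bound (10) fails.

**Mean-square convergence.** Inequalities (8) and (9) also give the conclusion that Lee et al. (2018, Theorem 2) stated for the step sizes (4).

**Corollary 1.** *Under the hypotheses of Theorem 1, $\mathbf E\|w(t)-\theta_p\mathbf 1\|^2\to0$.*

**Proof.** By dominated convergence, it suffices to bound the errors by one square-integrable variable. A tail of a series is at most twice the supremum of the absolute values of its partial sums. So $R=\sup_t\|r(t)\|$ is square integrable by Lemma 1.

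Choose a deterministic $T$ such that $\lambda_n\beta(t)\le1$ and $\alpha(t)\le1$ for $t\ge T$. By (7), $x(T)$ is square integrable. For $t\ge T$ and $n\ge2$, inequality (8) and (6) with $\eta=1$ give

$$
d(t+1)\le\max\big\{d(t),\ (\lambda_nR+\sqrt n)/\lambda_2\big\}+\sqrt n\,b(t).
$$

As $b$ is deterministic and summable, $D=\sup_{t\ge T}d(t)$ is square integrable. Now (9) holds for every $t\ge T$ with $\varepsilon=1+D+R$. Therefore $|w_i(t)-\theta_p|\le\varepsilon+\max\{2\varepsilon,|\bar x(T)|\}$ for all $i$ and all $t\ge T$. $\blacksquare$

## 6. Conclusion

The distributed quantile algorithm converges on every sample path on which $\sum_t\beta(t)v(t)$ converges. The spectral gap makes the agents agree, and the sign property (1) then moves their average to the quantile. Theorem 1 therefore holds for any other noise model under which this series converges almost surely.

## 7. Auxiliary Lemmas

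**Lemma 1** (Kolmogorov's convergence theorem and Doob's inequality; Durrett, 2019, Sections 2.5 and 4.4). *Let $\xi(t)$ be independent mean-zero random variables with $V=\sum_t\mathbf E[\xi^2(t)]<\infty$. Then $\sum_t\xi(t)$ converges almost surely, and $\mathbf E\big[\sup_t|\sum_{s\le t}\xi(s)|^2\big]\le4V$.*

The second assertion is used only in Corollary 1.

**Lemma 2** (cf. Dvoretzky, 1956; Derman and Sacks, 1959). *Let $c\in\mathbb R$, and let $\gamma(t),b(t)\ge0$ satisfy $\sum_t\gamma(t)=\infty$ and $\sum_tb(t)<\infty$. If a real sequence satisfies*

$$
u(t+1)\le\max\{c,\ u(t)-\gamma(t)\}+b(t)
$$

*for all large $t$, then $\limsup_t u(t)\le c$.*

**Proof.** For large $T$, induction on $t\ge T$ gives

$$
u(t)\le\max\Big\{c,\ u(T)-\sum_{s=T}^{t-1}\gamma(s)\Big\}+\sum_{s=T}^{t-1}b(s).
$$

Let $t\to\infty$, and then let $T\to\infty$. $\blacksquare$
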